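# Hard Rods and the Exact Free Energy Distribution of the Critical Ising Cylinder with Dilute Surface Disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the critical Ising model on an infinitely long cylinder whose edge carries quenched spins $\pm1$. We work in the dilute limit, where these spins change sign at Poisson points, about $\ell$ times around the edge. The free energy is then the log-determinant of a random antisymmetric Cauchy matrix. We prove that the eigenvalues of this matrix form a gas of hard rods in an explicit potential, which gives the exact distribution of the free energy for every $\ell$. For large $\ell$ we obtain the mean and the large-deviation generating function in closed form, and a central limit theorem. The Casimir amplitude approaches that of an open edge, with the correction $\pi^2/(48\ln^3\ell)$. After adding an inverse-square repulsion between the sign changes, we find the asymptotics of the moments of the partition function of every real order $N$ and prove a transition at $N=2$. For the lattice model in the Hamiltonian limit, we obtain the first two terms of the quenched surface free energy at small density of sign changes.

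## 1 Introduction

The critical two-dimensional Ising model with a random surface field is a basic example of marginal disorder. Cardy [1] predicted with replicas that such a surface behaves like an open one, up to logarithmic corrections. Monte Carlo simulations support this [2]. Cervellera, Oing, Büddefeld, Hahn and Hucht [3] wrote the free energy of a cylinder with frozen surface spins as $-\frac12\ln\det(Q+\kappa)$, where $\kappa$ is a diagonal matrix of signs. By exact enumeration they found the Casimir amplitude of an open surface, again with logarithmic corrections.

Gluth, Guhr and Hucht [4] asked for the exact distribution of this free energy, and why it looks log-normal. They replaced $\kappa$ by a Gaussian skew-circulant matrix. That matrix commutes with $Q$, so the free energy becomes a sum of independent terms. However, the disorder then no longer consists of surface spins.

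Here we keep the spins $\pm1$ and the original determinant, and let neighbouring surface spins differ with a small probability $p$. For circumference $M\to\infty$ and $pM\to\ell$, the sign changes become Poisson points. We show that this limit is exactly solvable for all $\ell$:

- The eigenvalues that determine the free energy form a hard-rod gas (Theorem 1). They are also tied to the spacings of independent squared Gaussians (Theorem 2).
- The mean free energy, measured from the uniform edge and without a fixed energy per sign change, satisfies (Theorem 3)
$$\mathbb EF=\frac{1-\gamma+\ln(\pi/4)}4\,\ell-\frac{\ln2}2+\frac{\pi^2+o(1)}{48\ln^3\ell},\qquad \ell\to\infty,$$
where $\gamma$ is Euler's constant.
- The fluctuations of $F$ are asymptotically Gaussian. Its large deviations are explicit and are not log-normal (Corollary 1).
- With an inverse-square repulsion between the sign changes, the $N$-th moment of the partition function has an ordering transition at $N=2$ (Theorem 4).

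The last transition was predicted in Ref. [1] and seen numerically in Rényi entropies of the Ising chain [5]. Khanna, Murciano and Vasseur [6] explained it by a renormalisation argument for the same gas of sign changes. Ref. [7] proves order on the lattice for three replicas with strong enough gluing. Theorem 4 concerns the continuum gas, but it covers all real $N$.

Our matrix is the Lax matrix of the Sutherland model at zero momenta. The algebra of this matrix, including the hard core in its spectrum, is classical [8, 9]. Bogomolny, Giraud and Schmit [10] used it to solve ensembles in which positions and momenta are both random, see also Ref. [11]. Their Jacobian equals one because the action-angle map is canonical. That argument does not determine the measure on the null set where all momenta vanish. Our main new step is to compute the Jacobian on this set.

We do not solve the lattice model at $p=1/2$, which is the case enumerated in Ref. [3], and we do not treat cylinders of finite aspect ratio.

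Sec. 2 defines the model and recalls the Lax algebra. In Sec. 3 we derive the exact distribution, and in Sec. 4 its first cumulant. Sec. 5 treats the moments and the log-normal fit. In Sec. 6 we return to the lattice, and we conclude in Sec. 7. Three longer calculations are placed in the appendices.

## 2 Background on the Ising Cylinder and on Lax Matrices

We introduce the lattice model in Sec. 2.1 and its dilute limit in Sec. 2.2. Sec. 2.3 collects the algebra that we need.

### 2.1 Cylinder with Frozen Surface Spins

Consider a cylinder of even circumference $M$ with one open edge and with frozen spins $\epsilon_j=\pm1$ on the other. At criticality, in the Hamiltonian limit and for infinite aspect ratio, the part of the free energy that depends on these spins is [3, 4]
$$F_2(\kappa)=-\tfrac12\ln\det(Q+\kappa),\qquad Q_{jk}=\frac1{M\sin\frac\pi M(j-k+\frac12)},\qquad\kappa=\operatorname{diag}(\epsilon_{j-1}\epsilon_j).\tag1$$
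We call the elements of $S=\{j:\kappa_j=-1\}$ *walls*. Their number is even, $|S|=2n$. We let each site be a wall independently with probability $p\le1/2$, conditioned on $|S|$ being even.

Let $\theta$ run over the odd multiples of $\pi/M$ in $(-\pi,\pi)$. The identity $\sum_\theta e^{i\theta t}=\sin(\pi t)/\sin(\pi t/M)$ shows that $Q$ is orthogonal, with eigenvectors $(-1)^je^{i\theta j}$ and eigenvalues $e^{i\theta/2}$. Hence $T=1-2(Q+1)^{-1}$ is real and antisymmetric, with eigenvalues $i\tan(\theta/4)$. If $T_S$ is its principal submatrix on $S$, then $\det(Q+\kappa)=\det(Q+1)\det T_S$. We remove the energy $\frac12\ln(1/p)$ per wall and define
$$F_{M,p}=F_2(\kappa)-F_2(1)+n\ln p=-\tfrac12\ln\det(T_S/p).\tag2$$

To find the entries of $T$, split off $\theta/\pi$ from $\tan(\theta/4)$. This part is summed by differentiating the identity above in $t$. The rest extends to a periodic, piecewise smooth $C^1$ function, whose Fourier coefficients decay cubically. With the cyclic distance $d(j,k)$ we obtain
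$$T_{jk}=\frac1{M\sin\frac\pi M(j-k)}+O\big(d(j,k)^{-3}\big),\qquad j\ne k.\tag3$$

### 2.2 Dilute Limit

Let $M\to\infty$ with $pM\to\ell\in(0,\infty)$. The angles $2\pi j/M$ of the walls converge to $2n$ independent uniform points $q_1,\dots,q_{2n}$ on the circle. By (3), $T_S/p$ converges in distribution to $A/\ell$. Here
$$\mathbb P(n)=\frac{\ell^{2n}}{(2n)!\cosh\ell},\qquad A_{jk}=\frac1{\sin\frac12(q_j-q_k)},\qquad A_{jj}=0.\tag4$$
Write the eigenvalues of $A$ as $\pm i\lambda_k$ with $0\le\lambda_1\le\dots\le\lambda_n$. We see below that $\lambda_1\ge1$. Therefore $F_{M,p}$ converges in distribution to
$$F=-\sum_{k=1}^n\ln(\lambda_k/\ell).\tag5$$

The product $\prod_k\lambda_k=|\operatorname{Pf}A|$ is the conformal field theory partition function for alternating $\pm$ boundary conditions [12]. In that theory, the magnetisation far from the edge, divided by its value for a uniform edge, is $m=\pm\operatorname{Pf}C/\operatorname{Pf}A$. Here $C_{jk}=\cot\frac12(q_j-q_k)$ and $C_{jj}=0$. We take $m^2=\det C/\det A$ as the definition.

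### 2.3 Sutherland Lax Matrix

The arguments of this subsection are those of Refs. [8–10], specialised to zero momenta. Put $H=-iA$, $v_j=e^{iq_j/2}$, $x_j=v_j^2$ and $X=\operatorname{diag}(x_j)$. Then $H$ is Hermitian and antisymmetric, $H_{jk}=2v_jv_k/(x_j-x_k)$, and
$$2X+XH-HX=2vv^T.\tag6$$
Equivalently, $XHX^{-1}=H-2+2vv^\dagger$. So a positive rank-one perturbation of $H-2$ has the spectrum of $H$. By interlacing, consecutive eigenvalues of $H$ differ by at least $2$. The spectrum is symmetric, hence $\lambda_1\ge1$ and $\lambda_{k+1}\ge\lambda_k+2$. The interior of this region is
$$\mathcal C_n=\{\lambda\in\mathbb R^n:\ \lambda_1>1,\ \lambda_{k+1}>\lambda_k+2\}.$$

Set $\lambda_{-k}=-\lambda_k$ and choose unit eigenvectors of $H$ with $e_{-k}=\bar e_k$. Define $u_k=e_k^\dagger v$ and $c_k=c_{-k}=u_ku_{-k}$. The numbers $c_k$ do not depend on the phases of the $e_k$, the order of the walls, or the choice of $q_j$ modulo $2\pi$. The matrices $H+2vv^\dagger$ and $H+2$ have the same characteristic polynomial. Evaluating it at $\lambda_k$ gives
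$$|u_k|^2=\prod_{l\ne k}\Big(1-\frac2{\lambda_k-\lambda_l}\Big),\tag7$$
where $l$ runs over $\pm1,\dots,\pm n$.

In the basis $e_k$, Eq. (6) reads $(2-\lambda_k+\lambda_l)\,e_k^\dagger Xe_l=2u_ku_{-l}$. For $\lambda\in\mathcal C_n$, the matrix $X$ is therefore similar to
$$\hat X(\lambda,c)=\Big[\frac{2c_k}{2-\lambda_k+\lambda_l}\Big]_{k,l=\pm1,\dots,\pm n}.\tag8$$

Finally, conjugating $H+1$ by $\operatorname{diag}(v_j)$ gives $-iC$ plus the all-ones matrix. The latter does not change the determinant, because the adjugate of $C$ is antisymmetric. Thus $\det C=\prod_k(\lambda_k^2-1)$. Using $\lambda_k\ge2k-1$ and Wallis' product, we get for $n\geq1$
$$m^2=\prod_{k=1}^n(1-\lambda_k^{-2}),\qquad\frac\pi4(1-\lambda_1^{-2})\le m^2\le1-\lambda_1^{-2}.\tag9$$

## 3 Dilute Disorder

We compute the joint distribution of the eigenvalues in Sec. 3.1 and the characteristic function of $F$ in Sec. 3.2. Both results are exact for every $n$.

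### 3.1 Joint Distribution of the Eigenvalues

**Theorem 1.** *Let $q_1,\dots,q_{2n}$ be independent and uniform on the circle. Then $(\lambda_1,\dots,\lambda_n)$ lies in $\mathcal C_n$ almost surely and has the density*
$$\frac{(2n)!}{\pi^n}\prod_{k=1}^nw(\lambda_k),\qquad w(x)=\frac1{x\sqrt{x^2-1}}.\tag{10}$$

The eigenvalues thus interact only through a hard core of length $2$. Together with (4), (5) and (9), the theorem gives the joint distribution of $F$ and $m^2$. The key is the following identity, proved in Appendix A.

**Lemma 1.** *There is a constant $C_n\ne0$ such that, at every $(\lambda,c)\in\mathbb C^{2n}$ where $\hat X$ is defined and has simple non-zero eigenvalues $x_j$,*
$$\Big(\det\frac{\partial(\ln x_1,\dots,\ln x_{2n})}{\partial(\lambda_1,\dots,\lambda_n,\ln c_1,\dots,\ln c_n)}\Big)^2\prod_{k=1}^n\lambda_k^2(\lambda_k^2-1)=C_n.\tag{11}$$

*Proof of Theorem 1.* Let $\mathcal Q$ be the connected manifold of $2n$-point subsets of the circle, and $\mathcal Q'$ the open subset where $\lambda\in\mathcal C_n$. Its complement is the zero set of the real analytic function $\prod_{k,l}(2-\lambda_k+\lambda_l)$.

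This function is not identically zero. Indeed, take $n$ pairs of walls at fixed distinct places, with separations $\delta,\delta^2,\dots,\delta^n$. Then $\lambda_k=2\delta^{-k}+O(1)$ as $\delta\to0$. Hence $\mathcal Q'$ has full measure.

On $\mathcal Q'$, Eq. (7) gives $c_k=R_k(\lambda)e^{i\phi_k}$, where $R_k$ is smooth and positive on $\mathcal C_n$. Consider the continuous map
$$\mathcal Q'\to\mathcal C_n\times(\mathbb R/2\pi\mathbb Z)^n,\qquad q\mapsto(\lambda,\phi).$$
It is injective, because the $e^{iq_j}$ are the eigenvalues of (8). It is proper, because a bound on $\lambda_n=\|A\|\ge|A_{jk}|$ keeps the walls apart. Its image is therefore closed, and it is open by invariance of domain. The target is connected, so the map is a bijection.

The inverse is smooth, since the eigenvalues of $\hat X$ are simple. Inserting $\ln x_j=iq_j$ and $\ln c_k=\ln R_k(\lambda)+i\phi_k$ into (11) gives
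$$\prod_jdq_j\propto\prod_kw(\lambda_k)\,d\lambda_k\,d\phi_k.$$
Integration over $\phi$ yields (10) up to normalisation. The constant follows from (13) below with all $t_k=0$. ∎

### 3.2 Characteristic Function

The weight $w$ and the shift by $2$ also occur in Schläfli's recursion for the volumes of regular spherical simplices [13]. These volumes are Gaussian orthant probabilities, which suggests the following representation.

Let $G,G_1,\dots,G_{2n}$ be independent standard Gaussians. Let $r_1>\dots>r_{2n}$ be the numbers $G_j^2/2$ in decreasing order, and put $D_k=r_{2k-1}-r_{2k}$.

**Theorem 2.** *Fix $n\ge1$. Let $\eta_1,\dots,\eta_n$ be standard exponential variables, independent of each other and of the walls. Then $(\eta_k/\lambda_k)_{k\le n}$ has the distribution of $(D_k)_{k\le n}$. In particular,*
$$\mathbb E\big[e^{isF}\,\big|\,n\big]=\Gamma(1+is)^{-n}\,\mathbb E\prod_{k=1}^n(\ell D_k)^{is},\qquad s\in\mathbb R.\tag{12}$$
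*Moreover, $\lambda_1$ has the distribution of $1+G^2/\max_jG_j^2$.*

*Proof.* The distribution function of $G^2/2$ is $\sigma(r)=\operatorname{erf}\sqrt r$, with $\sigma'(r)=e^{-r}/\sqrt{\pi r}$. For bounded continuous $g$, $x>1$ and $t\ge0$, define
$$(\mathcal Tg)(x)=\mathbb E\,g\Big(\frac{G^2}{2(x-1)}\Big),\qquad(I_tg)(r)=\iint_{0<s,\ s+t<s'<r}g(s)\,d\sigma(s)\,d\sigma(s').$$
The argument of $g$ in $\mathcal Tg$ has the density $\sqrt{(x-1)/(\pi r)}\,e^{-(x-1)r}$. Hence $(\mathcal Tg)(x+2)=\sqrt{x+1}\int e^{-xs}g(s)\,d\sigma(s)$. Differentiation under the expectation gives
$$-\frac d{dx}\mathcal TI_tg=\frac1{\pi\sqrt{x-1}}\int_t^\infty dr\,e^{-xr}\int_0^{r-t}g\,d\sigma=\frac{e^{-tx}w(x)}\pi\,(\mathcal Tg)(x+2).$$
Also $\mathcal TI_tg$ vanishes as $x\to\infty$. Integrating and iterating, we find
$$\int_{\mathcal C_n\cap\{\lambda_1>x\}}\prod_ke^{-t_k\lambda_k}w(\lambda_k)\,d\lambda_k=\pi^n(\mathcal TI_{t_1}\cdots I_{t_n}1)(x).$$
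As $x\downarrow1$, the right-hand side tends to $\pi^n(I_{t_1}\cdots I_{t_n}1)(\infty)$. Therefore
$$\int_{\mathcal C_n}\prod_ke^{-t_k\lambda_k}w(\lambda_k)\,d\lambda_k=\frac{\pi^n}{(2n)!}\,\mathbb P(D_k>t_k\text{ for all }k).\tag{13}$$
This identity does not use Theorem 1, and it supplies the constant in (10).

By (10), the probability in (13) equals $\mathbb E\prod_ke^{-t_k\lambda_k}=\mathbb P(\eta_k/\lambda_k>t_k\text{ for all }k)$. This proves the first claim, and (12) follows from $\mathbb E\eta_k^{is}=\Gamma(1+is)$. Finally, $I_0^n1=\sigma^{2n}/(2n)!$ gives $\mathbb P(\lambda_1>x)=(\mathcal T\sigma^{2n})(x)$, which is the last claim. ∎

By (9), $m^2$ is comparable to $\lambda_1-1$ when the latter is small. In this model, Cardy's logarithm is thus the growth $\max_jG_j^2\sim2\ln n$ of the largest squared Gaussian.

## 4 First Cumulant and Casimir Amplitude

**Theorem 3.** *In the dilute model (4), (5), as $\ell\to\infty$,*
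$$\mathbb EF=f_0\,\ell-\frac{\ln2}2+\frac{\pi^2+o(1)}{48\ln^3\ell},\qquad f_0=\frac{1-\gamma+\ln(\pi/4)}4\approx0.0453.\tag{14}$$

At infinite aspect ratio, the Casimir amplitude of an open edge lies below that of a uniform edge by $\frac12\ln2$ [3]. The constant in (14) therefore identifies the random edge with the open one. There are no corrections of order $1/\ln\ell$ or $1/\ln^2\ell$.

*Proof.* Theorem 2 gives $\mathbb E[F|n]=n\ln\ell+n\gamma+\sum_k\mathbb E\ln D_k$.

The variables $\rho_j=-\ln(1-\sigma(r_j))$ are the decreasing order statistics of $2n$ standard exponentials. By Rényi's representation [14], $\delta_k=\rho_{2k-1}-\rho_{2k}$ is exponential with mean $1/(2k-1)$ and independent of $\rho_{2k}$. Write $r_j=\varphi(\rho_j)$ and $h=\ln\varphi'$. For an increasing function $\psi$, put
$$B_\psi(s,s')=\frac12\ln\frac{\psi'(s)\psi'(s')(s-s')^2}{(\psi(s)-\psi(s'))^2},$$
and let $B_k=B_\varphi(\rho_{2k-1},\rho_{2k})$. Then
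$$\ln D_k=\ln\delta_k+\tfrac12h(\rho_{2k-1})+\tfrac12h(\rho_{2k})-B_k.$$

In the sum over $k$, the terms with $h$ run over all $2n$ points. For a single unordered point, $h=\ln(1-\sigma)-\ln\sigma'$ has mean $-1+2f_0$, because $\mathbb Er=\frac12$ and $\mathbb E\ln r=-\gamma-2\ln2$. We obtain the exact formula
$$\mathbb E[F|n]=n\ln\ell-\ln(2n-1)!!+(2f_0-1)n-\sum_{k=1}^n\mathbb EB_k.$$
In Appendix B we show that
$$\sum_{k=1}^n\mathbb EB_k=-\frac14-\frac{\pi^2+o(1)}{48\ln^3n}.\tag{15}$$
Stirling's formula now gives
$$\mathbb E[F|n]=2f_0n-n\ln\frac{2n}\ell-\frac{\ln2}2+\frac14+\frac{\pi^2+o(1)}{48\ln^3n}.$$

It remains to average over $n$. Under (4), the mean and variance of $2n$ equal $\ell$ up to exponentially small terms. Its third absolute central moment is $O(\ell^{3/2})$, and $2n\in[\ell/2,2\ell]$ outside an event of exponentially small probability. From $x\ln x=(x-1)+\frac12(x-1)^2+O(|x-1|^3)$ we get $\mathbb E[n\ln(2n/\ell)]=\frac14+O(\ell^{-1/2})$. This proves (14). ∎

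## 5 Moments and Scaling with the Replica Index

The $N$-th moment of the partition function is $\mathbb Ee^{-NF}$. For $N\ge1$ it is infinite, because walls can come arbitrarily close. To treat all $N$, we allow a repulsion
$$V=\frac1{\ell^2}\sum_{j<k}\frac1{\sin^2\frac12(q_j-q_k)}=\sum_k(\lambda_k/\ell)^2$$
of strength $b\ge0$, and a fugacity $z>0$. Define
$$\Xi=\cosh\ell\ \mathbb E\big[z^ne^{-NF-bV}\big],\qquad\alpha(\xi)=\frac z\pi\,\xi^{N-2}e^{-b\xi^2},\qquad\Phi=\frac12\int_0^\infty W(2\alpha(\xi))\,d\xi,$$
where $W$ is Lambert's function. The *weighted ensemble* is the law (4), multiplied by $z^ne^{-NF-bV}$ and normalised.

**Theorem 4.** *Fix $z>0$. Let either $b>0$ and $N\in\mathbb R$, or $b=0$ and $N<1$. As $\ell\to\infty$,*
$$\Xi=\min\{1,2^{N/2-1}\}\,e^{\ell\Phi}\,(1+o(1)).\tag{16}$$
*For $N<2$ this holds locally uniformly in the allowed $N$. In the weighted ensemble:*

1. *If $N<2$, then $m^2\ln\ell$ converges in distribution to $\dfrac\pi{2(2-N)}\,G^2$.*
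2. *If $N=2$, the distributions of $m^2$ are asymptotically tight in the open interval $(0,1)$.*
3. *If $N>2$, then $m^2\to1$ in probability.*

To compare with Refs. [5, 6], multiply the constant in (16) by $2$ for the two orientations of the edge, and by the boundary factor $2^{-N/2}$ of $N$ uniform edges. The result is $1$ for $N<2$ and $2^{1-N/2}$ for $N>2$. These are the values predicted there.

We prove an estimate valid for all $N$ in Sec. 5.1 and treat the three cases in Secs. 5.2–5.4.

### 5.1 Hard Rods in a Slowly Varying Potential

By Theorem 1, $\Xi=y(1)$, where
$$y(x)=1+\sum_{n\ge1}\int_{\mathcal C_n\cap\{\lambda_1>x\}}\prod_ka(\lambda_k)\,d\lambda_k,\qquad a(x)=\frac{\alpha(x/\ell)}{\sqrt{1-x^{-2}}}.$$
The ratio $y(x)/\Xi$ is the weighted probability that no $\lambda_k$ lies below $x$. Since $a$ is integrable, iteration shows that $y$ is the only bounded solution of
$$y(x)=1+\int_x^\infty a(s)\,y(s+2)\,ds.\tag{17}$$
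This is the standard equation for hard rods in a field [15].

Let $P(x)=\frac12W(2\alpha(x/\ell))$, so that $Pe^{2P}=\alpha(x/\ell)$ and $\int_0^\infty P=\ell\Phi$. Put
$$y_0(x)=\frac1{\sqrt{1+2P(x)}}\exp\Big(P(x)+\int_x^\infty P(s)\,ds\Big).$$

**Lemma 2.** *There are $x_0$ and $C$, independent of $\ell$ and locally uniform in $N$, such that $|\ln(y(x)/y_0(x))|\le C/x$ for $x\ge x_0$.*

*Proof.* With $\xi=x/\ell$ we have
$$xP'=\frac P{1+2P}\,(N-2-2b\xi^2).\tag{18}$$
Since $P/(1+2P)\le\min\{\frac12,\alpha(\xi)\}$, this equation and its derivative give $P'=O(x^{-1})$ and $P''=O(x^{-2})$, uniformly in $\ell$. Next,
$$\tilde P:=-\frac{y_0'}{y_0}=P\Big(1-\frac{2P'}{1+2P}\Big),$$
and $\tilde P\ge P/2$ for $x\ge x_0$ if $x_0$ is large.

On $[x_0,\infty)$, the function $y_0$ solves (17) exactly for the weight $\tilde a(x)=\tilde P(x)\exp\int_x^{x+2}\tilde P$. Taylor expansion gives
$$\ln\tilde a=\ln P-\frac{2P'}{1+2P}+2P+2P'-\frac{4PP'}{1+2P}+O(x^{-2})=\ln a+O(x^{-2}).$$
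Now compare the series for $y$ and $y_0$ term by term. The hard core forces $\sum_k\lambda_k^{-2}=O(1/x)$ whenever $\lambda_1>x$. The integrands therefore differ by a factor $e^{O(1/x)}$. ∎

### 5.2 Case $N<2$

Put $\nu=2-N$ and $P_*=P(1)$, so that $P_*\sim\frac\nu2\ln\ell$. Fix an integer $K$ with $R=2K+1\ge x_0$. By (18), $P(x)=P_*-(\frac\nu2+o(1))\ln x$ uniformly on $(0,R]$. Hence
$$y_0(R)=(1+o(1))\,(2P_*)^{-1/2}\,e^{\ell\Phi-2KP_*}\big(R^Ke^{-R/2}\big)^\nu.\tag{19}$$

The terms of $\Xi$ with $n<K$ grow at most like a power of $\ell$, and are negligible because $\Phi>0$. The others sum to
$$\int_{\mathcal C_K}y(\lambda_K+2)\prod_{k\le K}a(\lambda_k)\,d\lambda_k.$$
By Lemma 2, replacing $y$ by $y_0$ changes the integrand by a factor $e^{O(1/K)}$.

Substitute $\lambda_k=2k-1+(s_1+\dots+s_k)/P_*$ with $s_k>0$. For fixed $s$ and $\ell\to\infty$,
$$\frac{y_0(\lambda_K+2)}{y_0(R)}\to e^{-\sum_ks_k},\qquad\alpha(\lambda_k/\ell)\sim\frac{P_*e^{2P_*}}{(2k-1)^\nu},\qquad1-\lambda_1^{-2}\sim\frac{2s_1}{P_*}.$$

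These limits may be taken under the integral. The functions $\alpha$ and $P$ decrease, and $P(\sqrt\ell)\sim P_*/2$. Thus $\tilde P\ge P_*/5$ on $[R,\sqrt\ell]$ for large $\ell$. Where $\lambda_K+2\le\sqrt\ell$, the rescaled integrand is then bounded by a constant times $(1+s_1^{-1/2})e^{-\sum_ks_k/5}$. The remaining region contributes at most $\ell^{O(K)}e^{-\sqrt\ell}y_0(R)$.

With $\Pi_K=\prod_{k=2}^K(1-(2k-1)^{-2})$ and (19), we find
$$\Xi=e^{\ell\Phi+O(1/K)+o(1)}\sqrt{\frac\pi{4\Pi_K}}\ \Big(\frac{R^Ke^{-R/2}}{(2K-1)!!}\Big)^\nu.$$
As $K\to\infty$, we have $\Pi_K\to\pi/4$, and the last bracket tends to $2^{-1/2}$. This proves (16). All estimates are locally uniform in $N$.

The same calculation shows that $(s_1,\dots,s_K)$ has, asymptotically and up to a factor $e^{O(1/K)}$, the density $(\pi s_1)^{-1/2}e^{-\sum_ks_k}$. Since $K$ is arbitrary, $P_*(\lambda_1-1)\to G^2/2$ in distribution, and $\lambda_k\to2k-1$ in probability for each $k$. The factors with $k>K$ in (9) have the product $1-O(1/K)$. Thus $P_*m^2\to\frac\pi4G^2$ in distribution, which is statement 1.

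### 5.3 Case $N=2$

On bounded sets, $\alpha(x/\ell)\to\alpha_0=z/\pi$ and $P\to P_0$ uniformly, where $P_0e^{2P_0}=\alpha_0$. So $e^{-\ell\Phi}y_0(x)\to(1+2P_0)^{-1/2}e^{-P_0(x-1)}$.

The limiting form of (17) is $Y'(x)=-\alpha_0x(x^2-1)^{-1/2}\,Y(x+2)$. It has the solution
$$Y(x)=\sqrt{\frac{x-1}\pi}\int_{P_0}^\infty\frac{e^{-(x-1)r}}{\sqrt{r-\alpha_0e^{-2r}}}\,dr.$$
To check this, note that the $r$-derivative of $e^{-(x-1)r}\sqrt{r-\alpha_0e^{-2r}}$ integrates to zero over $(P_0,\infty)$. The behaviour of the integrand at large $r$ gives $Y(1+)=1$. Its behaviour at $r=P_0$ gives $Y(x)\sim(1+2P_0)^{-1/2}e^{-P_0(x-1)}$ as $x\to\infty$.

Let $\varepsilon>0$. By Lemma 2, for $R$ large and then $\ell$ large, the ratio $e^{-\ell\Phi}y/Y$ is within $\varepsilon$ of $1$ on $[R,R+2]$. The relation $y(x)=y(R)+\int_x^Ra(s)y(s+2)\,ds$ has positive coefficients. The function $Y$ obeys the same relation, with a weight whose ratio to $a$ tends to $1$ uniformly on $(1,R]$. In finitely many steps of length $2$, the bound $\varepsilon+o(1)$ therefore extends to $[1,R]$.

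This proves (16) and $y(x)/\Xi\to Y(x)$. Hence $\lambda_1$ has a limiting distribution on $(1,\infty)$, and statement 2 follows from (9).

### 5.4 Case $N>2$

For fixed $R\ge x_0$, we now have $P\to0$ uniformly on $(0,R]$ and $\int_1^Ra\to0$. Since $-y'\le ay$, we get $y(R)\le\Xi\le y(R)\exp\int_1^Ra$. Lemma 2 gives $\Xi=e^{\ell\Phi+O(1/R)+o(1)}$.

Also $y(R)/\Xi\to1$. With probability tending to one, all $\lambda_k$ therefore exceed $R$, and then $m^2=1-O(1/R)$. Letting $R\to\infty$ completes the proof of Theorem 4. ∎

### 5.5 Central Limit Theorem and Log-Normal Fit

We return to the quenched model, $z=1$ and $b=0$. The inverse function of $P$ is $\xi=(\pi Pe^{2P})^{-1/\nu}$, so $\Phi=\int_0^\infty\xi\,dP$ is a Gamma integral.

**Corollary 1.** *In the dilute model, as $\ell\to\infty$, locally uniformly for $N<1$,*
$$\mathbb Ee^{-NF}=2^{N/2}e^{\ell\Lambda(N)}(1+o(1)),\qquad\Lambda(N)=\frac\nu2\Big(\frac2{\pi\nu}\Big)^{1/\nu}\Gamma\Big(1-\frac1\nu\Big)-1,\tag{20}$$
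*where $\nu=2-N$. The variable $(F-f_0\ell)/\sqrt\ell$ converges to a centred Gaussian of variance*
$$\Lambda''(0)=\frac38+\frac{\pi^2}{32}-f_0+f_0^2\approx0.640.$$
*Furthermore, $F/\ell$ obeys a large deviation principle with speed $\ell$ and rate function $f\mapsto\sup_{N<1}\,(-Nf-\Lambda(N))$.*

*Proof.* Eq. (20) is (16) divided by $\cosh\ell$. Since $\Lambda'(0)=-f_0$, setting $N=s/\sqrt\ell$ gives the Gaussian limit. The function $\Lambda$ is smooth on $(-\infty,1)$ and diverges as $N\uparrow1$. For $N\ge1$, already the term $n=1$ of the moment is infinite by (10). The Gärtner–Ellis theorem [16] gives the last claim. ∎

This also decides whether the distribution is log-normal in the sense of Ref. [4]. For disorder of fixed variance, the fits there have the form $s+f(1-e^{\sigma'G})$, with $s$, $f$ and $\sigma'^{-2}$ proportional to the size.

Up to affine changes and a constant factor, the local Legendre transform of the rate function of such a family is the stationary value of $Ne^g-g^2/2$ near $g=0$. Its second, third and fourth derivatives at $N=0$ are $1$, $3$ and $16$. A log-normal family therefore has $\Lambda''\Lambda''''/(\Lambda''')^2=16/9$ at zero.

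Eq. (20) gives $\Lambda'''(0)\approx1.85$ and $\Lambda''''(0)\approx7.41$, so this ratio is about $1.39$. The three fit parameters can match the true rate function through third order at its minimum, but not through fourth order.

## 6 Return to the Lattice

The constant $f_0$ was found by taking the dilute limit first and $\ell\to\infty$ afterwards. For the leading term, the order of these limits does not matter.

**Theorem 5.** *Consider the lattice model (1), (2), with $p\to0$ and even $M\to\infty$.*

1. *If $pM\to\ell\in(0,\infty)$, then $\mathbb EF_{M,p}\to\mathbb EF$.*
2. *If $pM\to\infty$ at any rate, then $\mathbb EF_{M,p}/(pM)\to f_0$.*

The proof is in Appendix C. For fixed $p$ we have $\mathbb En/M\to p/2$ as $M\to\infty$. Hence the upper and lower limits of $\mathbb E[F_2(\kappa)-F_2(1)]/M$ as $M\to\infty$ both equal
$$\frac p2\ln\frac1p+\frac{1-\gamma+\ln(\pi/4)}4\,p+o(p),\qquad p\to0.$$

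## 7 Conclusions

The distribution of the free energy can be found without giving up the frozen spins $\pm1$, provided their sign changes are dilute. At zero momenta, the action-angle map of the Sutherland model has a Jacobian that factorises over the eigenvalues. The quenched average thereby becomes the partition function of a hard-rod gas.

The bulk of this gas gives the surface free energy and the large deviations. The lowest rods carry the universal information. For $N<2$ they are almost closely packed, which produces the amplitude of an open edge and a magnetisation of order $(\ln\ell)^{-1/2}$. For $N>2$, in the gas with repulsion, they move to infinity and the edge orders.

Universality suggests that the correction $\pi^2/(48\ln^3M)$ also governs the Casimir amplitude of the lattice model at $p=1/2$. We have not proved this.

## Appendix A: The Jacobian

We prove Lemma 1. Let $J$ be the Jacobian of the coefficients of the characteristic polynomial of $\hat X$ with respect to $(\lambda,c)$. The squared determinant in (11) equals $J^2\prod_{k=1}^nc_k^2$, divided by $(\det\hat X)^2$ and by the discriminant. So the left-hand side of (11) is a rational function. It suffices to show that it is a non-zero constant for
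$$\lambda_k=i\mu_k,\qquad0<\mu_1<\dots<\mu_n,\qquad c_k>0.$$
Below, $\propto$ means equality up to a positive factor depending only on $n$.

**A real form of (6).** Let $H$ be real antisymmetric with eigenvalues $\lambda_{\pm k}=\pm i\mu_k$ and unit eigenvectors $e_{-k}=\bar e_k$. Let $v$ be real with $|e_k^\dagger v|^2=c_k$. The operator $\mathcal LY=2Y+YH-HY$ on real symmetric matrices has the non-zero eigenvalues $2-\lambda_k-\lambda_l$, $k\le l$. Hence (6) defines a real symmetric matrix $X=\mathcal L^{-1}(2vv^T)$. As in Sec. 2.3, it is similar to $\hat X$.

Put $\mathcal V=\prod_{1\le k<l\le n}(\mu_k^2-\mu_l^2)^2$. With indices running over $\pm1,\dots,\pm n$ on the left,
$$\prod_{k<l}|\lambda_k-\lambda_l|\propto\mathcal V\prod_{k=1}^n\mu_k,\qquad\prod_{k,l}(2-\lambda_k+\lambda_l)\propto\frac{(\det\mathcal L)^2}{\prod_{k=1}^n(1+\mu_k^2)}.$$
The second relation follows by replacing $l$ with $-l$. Cauchy's determinant formula for (8) then gives
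$$\sqrt{|\det X|}\propto\frac{\mathcal V}{\det\mathcal L}\prod_{k=1}^nc_k\,\mu_k\sqrt{1+\mu_k^2}.\tag{21}$$
In an orthonormal eigenbasis of $X$, Eq. (6) reads $x_j=v_j^2$ and $(x_j-x_k)H_{jk}=2v_jv_k$ for $j\neq k$. Since $\det X\ne0$, the $x_j$ are positive and distinct.

**The map $(H,v)\mapsto X$.** Both sides have dimension $n(2n+1)$. Differentiating (6) gives
$$\mathcal L\,dX=2(dv\,v^T+v\,dv^T)-(X\,dH-dH\,X).$$
In the eigenbasis of $X$, the diagonal entries on the right are $4v_j\,dv_j$. The off-diagonal entries are $-(x_j-x_k)\,dH_{jk}$ plus terms in $dv$. This system is triangular. With the Vandermonde determinant $\Delta(x)$, the flat volume elements thus satisfy
$$\det\mathcal L\ d[X]\propto\sqrt{\det X}\,|\Delta(x)|\ d[H]\,d[v].\tag{22}$$

**Removing the orthogonal group.** The standard diagonalisation formulas [17] give
$$d[X]\propto|\Delta(x)|\,d[x]\,dO,\qquad d[H]\,d[v]\propto\mathcal V\,d[\mu]\,d[c]\,dO',$$
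where $dO$ and $dO'$ are Haar measures on $\mathrm O(2n)$. In the second formula, the polar angles of $v$ in the $n$ invariant planes of $H$ complete the eigenvector measure of $H$ to the Haar measure.

The map $(H,v)\mapsto X$ commutes with the action of $\mathrm O(2n)$. Locally we therefore have $O=O'O_0(\mu,c)$, and the Haar measures cancel in (22). Dividing by $\det X$ and using (21), we arrive at
$$\prod_{j=1}^{2n}\frac{dx_j}{x_j}\propto\frac{\mathcal V\,d[\mu]\,d[c]}{\det\mathcal L\,\sqrt{\det X}}\propto\prod_{k=1}^n\frac{d\mu_k}{\mu_k\sqrt{1+\mu_k^2}}\,\frac{dc_k}{c_k}.$$
Since $\lambda_k^2(\lambda_k^2-1)=\mu_k^2(1+\mu_k^2)$, this is (11). ∎

## Appendix B: Remainder in the First Cumulant

We prove (15). The smallest $r_j$ give the constant, and the largest give the logarithmic term.

**A local estimate.** Let $\psi$ be smooth with $\psi'>0$, and put $g=\ln\psi'$. Then $B_\psi(s,s')$ is $\frac12(g(s)+g(s'))$ minus the logarithm of the average of $e^g$ between $s$ and $s'$. By Jensen's inequality and Hoeffding's lemma, this logarithm exceeds the average of $g$ by a number between $0$ and $(\max g-\min g)^2/8$. The error formula of the trapezoidal rule yields
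$$B_\psi(s,s')=(s-s')^2\Big(\tfrac1{12}g''(\zeta)+O(\sup|g'|^2)\Big),\tag{23}$$
where $\zeta$ lies between $s$ and $s'$, and the supremum is over that interval.

For $\psi=\varphi$ and $r=\varphi(\rho)$ we have
$$\varphi'(\rho)=\frac{1-\sigma(r)}{\sigma'(r)}=\Theta(1/r),\qquad\Theta(t)=\int_0^\infty\frac{e^{-s}\,ds}{\sqrt{1+st}}.$$
The function $\Theta$ is smooth and decreasing on $[0,\infty)$, with $\Theta(0)=1$ and $\Theta'(0)=-\frac12$. Hence $h$ is increasing, and as $\rho\to\infty$,
$$r\sim\rho,\qquad h'(\rho)=O(\rho^{-2}),\qquad h''(\rho)\sim-\rho^{-3}.\tag{24}$$

**Separating the two ends.** The $\sigma_j=\sigma(r_j)$ are uniform order statistics. Put
$$B_k^0=\frac12\ln\frac{4\sigma_{2k-1}\sigma_{2k}}{(\sigma_{2k-1}+\sigma_{2k})^2},$$
which is the value of $B$ for the map $\sigma\mapsto\sigma^2$.

The quantity $B$ is additive under composition of maps. Since $\operatorname{erf}^{-1}$ is odd and analytic, $r$ is a smooth function of $\sigma^2\in[0,1)$ with positive derivative. The same holds for $\rho$ as a function of $\sigma$. By (23), therefore, $B_k-B_k^0=O((\sigma_{2k-1}-\sigma_{2k})^2)$ if $\rho_{2k-1}\le2$. If instead $\rho_{2k}\ge1$, then $B_k^0$ itself obeys this bound. The expectations of these errors sum to $O(1/n)$.

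One of the two cases applies to every $k$, unless no $\rho_j$ lies in $[1,2]$. That event has exponentially small probability. Its contribution is negligible by Cauchy–Schwarz, since $|B_k|\le|h(\rho_{2k-1})|+|h(\rho_{2k})|$ and $|B_k^0|\le|\ln\sigma_{2k}|$, and both $h$ and $\ln\sigma$ are square integrable. Thus
$$\sum_k\mathbb EB_k=\sum_k\mathbb EB_k^0+\sum_k\mathbb E[B_k;\rho_{2k}\ge1]+O(1/n).$$

**The lower end.** The ratio $\sigma_{2k}/\sigma_{2k-1}$ has the density $jt^{j-1}$ on $(0,1)$, where $j=2n-2k+1$ is odd. The corresponding term is $O(j^{-2})$. Extending the sum to all odd $j$ costs $O(1/n)$ and gives
$$\frac12\int_0^1\ln\frac{4t}{(1+t)^2}\ d\Big(\frac t{1-t^2}\Big)=-\frac12\int_0^1\frac{dt}{(1+t)^2}=-\frac14.$$

**The upper end.** For $\rho_{2k}\ge1$, Eqs. (23) and (24) give $|B_k|\le C\delta_k^2\rho_{2k}^{-3}$. Recall that $\delta_k$ is independent of $\rho_{2k}$ and that $\mathbb E\delta_k^2=2/(2k-1)^2$. The terms with $k>\sqrt n$ therefore sum to $O(n^{-1/2})$.

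The number of $\rho_j$ above $\frac14\ln n$ is binomial with mean $2n^{3/4}$. So for $k\le\sqrt n$ and large $n$, we have $\rho_{2k}\ge\frac14\ln n$ outside an event of probability at most $e^{-\sqrt n}$. These terms, multiplied by $\ln^3n$, are thus bounded by $C/k^2$.

For fixed $k$, $\rho_{2k}/\ln n\to1$ in probability. By (23), (24) and the bounds just given, the $k$-th term times $\ln^3n$ tends to $-\mathbb E\delta_k^2/12$. Dominated convergence gives
$$\ln^3n\sum_k\mathbb E[B_k;\rho_{2k}\ge1]\to-\frac16\sum_{k\ge1}\frac1{(2k-1)^2}=-\frac{\pi^2}{48}.$$
This proves (15). ∎

## Appendix C: Lattice Estimates

We prove Theorem 5. Let $s_1\le\dots\le s_{2n}$ be the singular values of $T_S$, so that $F_{M,p}=-\frac12\sum_j\ln(s_j/p)$.

**Small singular values.** Let $U=\kappa Q$, $\tau=e^{i\pi/M}$ and $X=\operatorname{diag}(e^{2\pi ij/M})$. By (1), $\tau XU-UX$ has rank one. So the numbers of eigenvalues of the unitary matrices $U$ and $\tau U$ in any arc differ by at most one.

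It follows that the number of eigenphases of $U$ in $(\theta-\pi/M,\theta]$ varies by at most one as $\theta$ varies. Its average is $\frac12$, so it never exceeds one. The eigenphases are thus simple and at least $\pi/M$ apart.

Since $U\in\mathrm{SO}(M)$ and $M$ is even, the eigenphases are symmetric and $\pm1$ are not eigenvalues. The $j$-th smallest singular value of $Q+\kappa=\kappa(U+1)$ is therefore at least $j/(2M)$.

For $g$ supported on $S$, the vector $f=(Q+1)^{-1}g$ satisfies $(Q+\kappa)f=T_Sg$ and $\|g\|\le2\|f\|$. The min-max principle gives
$$s_j\ge j/(4M).\tag{25}$$

**Large singular values.** By concavity,
$$\sum_j(s_j/p)^{1/2}\le\sum_{j\in S}\Big(\sum_{k\in S}T_{jk}^2/p^2\Big)^{1/4}.$$
By (3), $|T_{jk}|\le C/d(j,k)$. Dropping the parity condition costs at most a factor $2$ in expectations.

Split the inner sum at $d=1/p$. By subadditivity of the fourth root, the near part contributes at most $C\sum_{d\le1/p}p(pd)^{-1/2}=O(1)$ on average. By Jensen's inequality, the far part contributes at most $C(\sum_{d>1/p}p(pd)^{-2})^{1/4}=O(1)$. Hence
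$$\mathbb E\sum_j(s_j/p)^{1/2}\le CpM.\tag{26}$$

**Proof of statement 1.** Define $F^\varepsilon_{M,p}$ by replacing each $s_j/p$ with the nearest point of $[\varepsilon,1/\varepsilon]$. Eqs. (25) and (26) give
$$\mathbb E|F_{M,p}-F^\varepsilon_{M,p}|\le C\sqrt\varepsilon\,pM.\tag{27}$$
By Fatou's lemma, the same bound holds in the dilute limit. The truncated free energies converge in distribution and are bounded by $n\ln(1/\varepsilon)$, so their means converge. Letting $\varepsilon\to0$ proves the statement.

**Proof of statement 2.** Fix $\varepsilon$. Then $F^\varepsilon_{M,p}$ is the trace of a bounded Lipschitz function of bounded variation, applied to the Hermitian matrix $iT_S/p$. Cut the ring into blocks of $\lfloor R/p\rfloor$ sites and one shorter remainder. We make two changes.

- Delete the walls in the remainder and those within distance $1/p$ of a cut. On average there are $O(pM/R+R)$ of them. By interlacing, each deletion changes the trace by $O_\varepsilon(1)$.
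- Set the entries between different blocks to zero. By (3), the removed matrix has expected squared Hilbert–Schmidt norm $O(pM\ln R/R)$. By the Hoffman–Wielandt and Cauchy–Schwarz inequalities, the mean trace changes by $O_\varepsilon(pM\sqrt{\ln R/R})$.

Now let $p\to0$ and $pM\to\infty$. In each block, the rescaled positions $t=pj$ of the remaining walls converge to a unit Poisson process on $[1,R-1]$. The parity condition has no effect on a single block in this limit. The matrix entries converge to $1/(\pi(t-t'))$. Thus
$$\frac{\mathbb EF^\varepsilon_{M,p}}{pM}=f_{\varepsilon,R}+O_\varepsilon\big(\sqrt{\ln R/R}\big)+o(1),$$
where $f_{\varepsilon,R}$ does not depend on how the limit is taken.

Let $R\to\infty$, and then $\varepsilon\to0$ using (27). It follows that $\mathbb EF_{M,p}/(pM)$ has one and the same limit along all sequences with $p\to0$ and $pM\to\infty$. By statement 1 and Theorem 3, there is a diagonal sequence along which this limit is $f_0$. ∎
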